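# Uniform and non-uniform dwell-time stability of impulsive systems with linear jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study impulsive systems in $\mathbb R^n$ with a locally Lipschitz vector field and a linear jump $x\mapsto Jx$. Suppose that such a system is input-to-state stable (ISS), from a fixed initial time, for each finite or infinite impulse sequence with a given minimal dwell time. We prove that uniform ISS follows for every vector field exactly when $n=1$ or $J\in\{0,I\}$. If all sequences are assumed to share one gain, then uniform ISS follows for every vector field exactly when $J$ has rank $0$, $1$ or $n$.

We also give a polynomial system in $\mathbb R^3$ with a linear jump which is globally asymptotically stable for every impulse sequence without accumulation points, but is not uniformly stable under any minimal dwell time.

## 1. Introduction

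An impulsive system follows a differential equation which is interrupted by jumps at prescribed times. Often one knows about these times only that they are not too close to each other. Input-to-state stability (ISS) can then be required for each admissible impulse sequence separately, or uniformly, with one estimate for all of them.

Hespanha, Liberzon and Teel [3] derived uniform ISS from exponential Lyapunov functions and an average dwell-time condition. Dashkovskiy and Mironchenko [1, Theorem 1] allowed nonlinear Lyapunov rates and obtained ISS for each sequence with a fixed dwell time. They point out in [2, Remark 2] that their gain is independent of the sequence, while their transient bound is not. Mancilla-Aguilar and Haimovich [4, Theorem 4.4] later proved a uniform version, again from Lyapunov hypotheses. For a single sequence, a converse theorem with time-varying Lyapunov functions is given in [5].

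We ask whether the conclusion of [1, Theorem 1] implies uniform ISS by itself. A positive answer is necessary for any converse of that theorem.

The model for such statements is Fenichel's uniformity lemma [6], which concerns linear dynamics over a compact base. The nonlinear uniformity results of [7, 8] assume uniform Lyapunov stability and deduce uniform attraction. Non-uniform convergence is known for classes of switching signals without a common dwell time [10], where it is caused by fast switching. These results do not decide the question for nonlinear impulsive systems with a fixed dwell time.

In this paper we answer it for all linear jumps $x\mapsto Jx$. As in [1], the initial time is fixed and the vector fields are locally Lipschitz. We admit finite sequences, so that the continuous dynamics is ISS, as it is in [1, Theorem 1].

- With a common gain, uniformity holds for every vector field if and only if $\operatorname{rank}J\in\{0,1,n\}$ (Theorem 1). For every other $J$ we construct a Lipschitz counterexample without inputs.
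- There is a polynomial counterexample in $\mathbb R^3$ which is asymptotically stable for all impulse sequences (Theorem 2). So [1, Theorem 1] has no converse, even with Lyapunov functions that depend on time and on the sequence, as long as their upper and lower bounds do not.
- Without a common gain, uniformity holds for every vector field if and only if $n=1$ or $J\in\{0,I\}$ (Theorem 3). For every other $J$ we construct a smooth counterexample.

No enlargement of the dwell time restores uniformity in any of these examples.

Section 2 contains the definitions, Section 3 the results and their proofs, and Section 4 some closing comments.

## 2. Preliminaries

An impulse time sequence is a set $T=\{t_1<t_2<\dots\}\subset(0,\infty)$ without finite accumulation points. It may be finite or empty. We consider

$$
\begin{cases}\dot x(t)=f(x(t),u(t)),& t\in[0,\infty)\setminus T,\\ x(t)=g(x^-(t),u^-(t)),& t\in T,\end{cases}\qquad x(0)=x_0. \tag{2.1}
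$$

The maps $f,g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are continuous and vanish at $(0,0)$, and $f$ is Lipschitz in $x$ on bounded subsets of $\mathbb R^n\times\mathbb R^m$. Inputs are bounded, right-continuous and have left limits. We write $\|u\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones [1].

**Definition 1.** System (2.1) is *ISS for $T$* with gain $\gamma\in\mathcal K_\infty$ if for some $\beta\in\mathcal{KL}$ all solutions satisfy
$$|x(t)|\le\max\{\beta(|x_0|,t),\gamma(\|u\|)\},\qquad t\ge0 .$$
For a system without inputs the gain is arbitrary, and we speak of *global asymptotic stability* (GAS).

The system is *uniformly ISS* over a class $\mathcal S$ if one pair $\beta,\gamma$ serves for all $T\in\mathcal S$. It is *uniformly stable* over $\mathcal S$ if for each $\varepsilon>0$ there is $\delta>0$ such that $T\in\mathcal S$, $u\equiv0$ and $|x_0|\le\delta$ imply $\sup_t|x(t)|\le\varepsilon$.

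For $\theta>0$ let $\bar S_\theta$ consist of all sequences whose gaps $t_{i+1}-t_i$ are at least $\theta$, and let $S_\theta$ consist of the infinite ones. We compare three increasingly strong properties.

- **(P1)** The system is ISS for each $T\in\bar S_\theta$.
- **(P2)** The system is ISS for each $T\in\bar S_\theta$, with a gain independent of $T$.
- **(P3)** The system is uniformly ISS over $\bar S_\theta$.

Finite sequences are included to rule out trivial examples such as $\dot x=0$ with the jump $x\mapsto x/2$.

A solution with $T\in\bar S_\theta$, restarted at any time, is again such a solution. If the system is ISS for $T=\emptyset$, then by continuity of $g$ there are $\omega_0\le\omega_1\le\dots$ in $\mathcal K_\infty$ such that
$$|x(t)|\le\omega_j(|x_0|+\|u\|)\quad\text{whenever }(0,t]\text{ contains at most }j\text{ impulses.}\tag{2.2}$$

**Lemma 1.** *Fix a class $\mathcal S$ and $\gamma\in\mathcal K_\infty$. Let $b(R,t)$ be the supremum of those values $|x(s)|$ which exceed $\gamma(\|u\|)$, taken over $s\ge t$, $|x_0|\le R$, $T\in\mathcal S$ and all $u$, with $\sup\emptyset=0$. Suppose that $b(\cdot,0)$ has a $\mathcal K_\infty$ majorant and that $b(R,t)\to0$ as $t\to\infty$ for each $R$. Then the system is uniformly ISS over $\mathcal S$ with gain $\gamma$.*

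*Proof.* Take $\beta(R,t)=Re^{-t}+\int_1^2\int_0^1 b(\lambda R,\max\{t-s,0\})\,ds\,d\lambda$. Since $b$ is monotone in each argument, $\beta\in\mathcal{KL}$ and $\beta\ge b$. ∎

We also use the *homogeneity lemma* [11, §4]. If two points lie in a connected open subset $O$ of a manifold, then one is mapped to the other by a smooth diffeomorphism which is the identity outside a compact subset of $O$.

## 3. Uniform ISS of an impulsive system

We begin with three lemmas, in which $g$ may be nonlinear. They use a variant of the uniform limit property of [9].

**(L)** There is $\gamma\in\mathcal K_\infty$ with the following property. For all $R,r>0$ there is $\tau(R,r)$ such that every solution with $T\in\bar S_\theta$, $|x_0|\le R$ and $\|u\|\le r$ satisfies $|x(t)|\le\gamma(r)$ for some $t\le\tau(R,r)$.

**Lemma 2.** *(P2) implies (L). If $n=1$, then (P1) implies (L).*

*Proof.* Let $\gamma$ be the common gain and suppose that (L) fails for $2\gamma$. Then for some $R,r$ there are solutions $x_k$, with $|x_k(0)|\le R$, $\|u_k\|\le r$ and impulse times $t_i^k$, such that $|x_k|>2\gamma(r)$ on $[0,s_k]$, where $s_k\to\infty$.

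By (2.2), ISS for $T=\emptyset$ and induction on $i$, each $t_i^k$ exists for large $k$ and is bounded in $k$. Restarting at $t_1^k$ and enlarging $R$, we may assume $t^k_1\ge\theta$. Along a subsequence $t_i^k\to t_i$ for all $i$, and $T=\{t_i\}\in S_\theta$. Choose $j$ with $\beta_T(R,t_j)\le\gamma(r)$, where $\beta_T$ is the transient bound for $T$.

Let $\lambda_k$ be the piecewise linear time change which sends $0,t_1,\dots,t_j$ to $0,t^k_1,\dots,t^k_j$ and has slope $1$ afterwards. Its slopes tend to $1$. On $[0,t_j]$ the function $y_k=x_k\circ\lambda_k$ jumps at the times $t_i$ and otherwise solves $\dot y=\lambda_k'f(y,u_k\circ\lambda_k)$.

Let $z_k$ solve (2.1) for $T$, with input $u_k\circ\lambda_k$ and initial state $x_k(0)$. Both $y_k$ and $z_k$ are bounded on $[0,t_j]$ by $\omega_j(R+r)$. Gronwall's inequality and uniform continuity of $g$ on bounded sets give $y_k(t_j)-z_k(t_j)\to0$. Hence $|x_k(t^k_j)|\le\gamma(r)+o(1)$, a contradiction.

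Now let $n=1$, and let $\beta,\gamma$ serve for both $\emptyset$ and $\theta\mathbb N=\{\theta,2\theta,\dots\}$. If $|x|>\gamma(r)$ and $|v|\le r$, then $xf(x,v)<0$. Otherwise the constant input $v$ would keep the impulse-free solution outside $[-\gamma(r),\gamma(r)]$ forever.

Let $\mathcal R_j$ be the set of states at time $j\theta$ for $T=\theta\mathbb N$, $|x_0|\le\omega_1(R+r)$ and $\|u\|\le r$. Scaling $(x_0,u)$ continuously to zero shows that $\mathcal R_j$ is an interval containing $0$. For some $j=j(R,r)$ it lies in $[-\gamma(r),\gamma(r)]$.

Take a solution as in (L) with $|x|>\gamma(r)$ on $[0,\tau]$. We claim that $x(t_i)\in\mathcal R_{i-1}$ whenever $t_i\le\tau$. For $i=1$ this is (2.2). If it holds for $i$ and $t_{i+1}\le\tau$, then $x(t_{i+1}-\theta)$ lies between $0$ and $x(t_i)$, hence in $\mathcal R_{i-1}$. Appending the piece of $u$ on $[t_{i+1}-\theta,t_{i+1})$ shows that $x(t_{i+1})\in\mathcal R_i$.

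Thus $[0,\tau]$ contains at most $j$ impulses. Now (2.2) and ISS for $\emptyset$ bound $\tau$ in terms of $R$ and $r$. ∎

The next lemma adapts the superposition arguments of [7, 9].

**Lemma 3.** *If the system is ISS for $T=\emptyset$, satisfies (L) and is uniformly stable over $\bar S_\theta$, then (P3) holds.*

*Proof.* Restarting at time $1$ and using (2.2), we may require $t\in[1,\tau(R,r)]$ in (L). Let $B(R,r)$ be the supremum of $|x(t)|$ over all $t\ge 0$ and all solutions in (L). These solutions return to the ball of radius $\gamma(r)$ at uniformly bounded intervals, so $B(R,r)<\infty$ by (2.2). Moreover,
$$|x(t)|\le\mu(r):=B(\gamma(r),r)\qquad\text{for }t\ge\tau(R,r).\tag{3.1}$$

Given $\varepsilon>0$, take $\delta\le\varepsilon$ from uniform stability. By (L) with small $r$, and uniform stability again, there is $\tau\ge1$ such that all unforced solutions with $|x_0|\le\delta$ satisfy $|x(\tau)|\le\delta/2$.

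The interval $[0,\tau]$ contains at most $1+\tau/\theta$ impulses. By (2.2), Gronwall's inequality and continuity of $f$ and $g$, there is $\eta>0$ such that inputs of norm at most $\eta$ change these solutions by at most $\delta/2$ on $[0,\tau]$. Iterating gives $B(\delta,\eta)\le2\varepsilon$. So $B(R,r)\to0$ as $(R,r)\to0$.

We can therefore choose $\tilde\gamma\in\mathcal K_\infty$ with $\tilde\gamma(r)\ge\max\{B(r,r),\mu(2r)\}$. Form $b$ as in Lemma 1 with the gain $\tilde\gamma$. Inputs with $\|u\|\ge R$ do not contribute to $b(R,t)$, and so $b(R,0)\le\tilde\gamma(R)$.

Fix $\eta\in(0,R)$, and let $t$ exceed $\tau(R,2^i\eta)$ for all $i\ge0$ with $2^i\eta\le2R$. By (3.1), inputs with $\eta<\|u\|<R$ do not contribute either. Hence $b(R,t)\le\mu(\eta)$. Since $\eta$ is arbitrary, Lemma 1 applies. ∎

Under (P2), then, only uniform stability is in question.

**Lemma 4.** *Assume (P1) and one of the following conditions:*

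*(a) $g(\cdot,0)$ maps neighborhoods of $0$ onto neighborhoods of $0$;*

*(b) $g(\cdot,0)$ takes values in a line;*

*(c) $f(\cdot,0)$ is $C^1$, and $g(x,0)=Jx$ with $\operatorname{rank}J^2=\operatorname{rank}J$.*

*Then the system is uniformly stable over $\bar S_\theta$.*

*Proof.* Let $\phi_\tau$ be the unforced flow and $G_\tau=g(\phi_\tau(\cdot),0)$. For a word $w=(\tau_1,\dots,\tau_l)$ with letters $\tau_i\ge\theta$, put $G_w=G_{\tau_l}\circ\dots\circ G_{\tau_1}$.

Suppose that uniform stability fails. Consider the escaping solutions at their first impulse and at their last impulse before the escape. By (2.2) we obtain $\varepsilon>0$, points $z_k\to0$ in the image of $g(\cdot,0)$, and nonempty words $w_k$ such that
$$|G_{w_k}(z_k)|>\varepsilon.\tag{3.2}$$

*Cases (a) and (c).* In case (a) put $M=\mathbb R^n$. The flow is invertible near the equilibrium, so every $G_\tau$ maps neighborhoods of $0$ in $M$ onto such neighborhoods.

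In case (c) put $M=\operatorname{im}J$ and $A=D_xf(0,0)$. The function $\det(Je^{\tau A}|_M)$ is analytic in $\tau$ and nonzero at $\tau=0$. By the inverse function theorem, $G_\tau|_M$ has the same mapping property for $\tau$ outside a discrete set. After slightly increasing the letters of each $w_k$, we may assume that they avoid this set and that (3.2) still holds.

We now use a gliding hump, as in the classical proof of the uniform boundedness principle. Let $v_0$ be the empty word. Given $v_{j-1}$, the image of $\{y\in M:|y|<1/j\}$ under $G_{v_{j-1}}$ contains some $z_k$. Let $v_j$ be $v_{j-1}$ followed by $w_k$. The partial sums of the resulting infinite word form a sequence $T\in S_\theta$. For this $T$, solutions starting arbitrarily close to $0$ exceed $\varepsilon$ in norm, contrary to (P1).

*Case (b).* Identify the line with $\mathbb R$ and let $z\ne0$ lie on it. Suppose that $G_w(z)/z\ge1$ for a nonempty word $w$. As the last letter of $w$ grows to infinity, $G_w(z)$ tends continuously to $0$. So some word fixes $z$, and repeating it gives a periodic solution, contrary to (P1).

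Consequently, along the successive post-jump states starting from $z$, those of the same sign decrease in modulus. The first one with sign opposite to $z$ has modulus at most $\omega_1(|z|)$. Hence $|G_w(z)|\le\omega_1(|z|)$ for all $w$, contrary to (3.2). ∎

**Theorem 1.** *Let $J\in\mathbb R^{n\times n}$, $\theta>0$ and $g(x,u)=Jx$. Then (P2) implies (P3) for all $f$ if and only if $\operatorname{rank}J\in\{0,1,n\}$.*

*If $2\le\operatorname{rank}J\le n-1$, there is a globally Lipschitz $f$ without inputs for which (2.1) is GAS for each $T\in\bar S_\theta$, but is not uniformly stable over $S_{\theta'}$ for any $\theta'>0$.*

*Proof.* Sufficiency follows from Lemmas 2, 3 and 4(a),(b).

Let now $M=\operatorname{im}J$ have dimension between $2$ and $n-1$. We construct a flow for which a post-jump state either doubles at the next impulse or falls into a cone which it never leaves. Doubling will require a gap that is long compared with the reciprocal of the norm of the state.

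*Step 1: the trapping cone.* Choose $e\notin M\cup\ker J$. After a linear change of coordinates, $|e|=1$ and $e\perp M$. Let $\mathbb S$ be the unit sphere, $E=\mathbb S\cap e^\perp$ its equator, and $\hat x=x/|x|$ the direction of $x\neq 0$. We identify $y\in e^\perp$ with the point $(e+y)/|e+y|$ of the upper hemisphere. Put $c=|Je|$ and $p_0=Je/c$.

Since $\dim M\ge2$, there is a nonzero linear functional $\lambda$ on $M$ with $\lambda(p_0)=0$ and $\lambda(Jp_0)\ge0$. The functional $\lambda\circ J$ is nonzero and vanishes at $e$. After scaling $\lambda$ by a positive number, there is a unit vector $w\perp e$ with $\lambda(Jw)=-10$.

Let $N$ be a closed cap about $p_0$ in $\mathbb S\cap M$, of angular radius less than $\pi/2$, on which $\lambda(J\zeta)\ge-1$. Choose $\delta\in(0,1)$ so small that on the cap $C=\{|y|\le\delta\}$ we have
$$\frac c2\le|J(e+y)|\le2c,\qquad P(y):=\frac{J(e+y)}{|J(e+y)|}\in N.$$
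Define $D=\{\zeta\in N:\lambda(\zeta)\ge-2\delta/c\}$, a compact neighborhood of $p_0$ in $\mathbb S\cap M$. Then
$$P(s\zeta)\in D\qquad\text{for }\zeta\in N,\ 0\le s\le\delta.\tag{3.3}$$
For $y^*=\delta w/2$, however, $\lambda(P(y^*))\le-5\delta/(2c)$. Thus $p:=P(y^*)\in N\setminus D$.

*Step 2: the motion of directions.* The set $D$ contains the shortest arc from $p_0$ to each of its points. Hence every point of $E\setminus D$ can be joined to $-p_0$ within $E\setminus D$, and the open set
$$O=\{s\zeta:\ 0<s<\delta,\ \zeta\in E\setminus D\}$$
is connected. It contains $\delta p/2$. By (3.3) it also contains $y^*$, and $y^*\ne\delta p/2$. The homogeneity lemma gives a diffeomorphism $h$ of $\mathbb S$, equal to the identity outside a compact set $K\subset O$, with $h(\delta p/2)=y^*$. In particular $y^*\in K$.

The field $X_0(\xi)=e-\langle e,\xi\rangle\xi$ moves points along meridians from $-e$ to $e$. Put $X=h_*X_0$. Then $X=X_0$ outside $K$, the cap $C$ is forward invariant, and all orbits from $E$ reach $C$ at the same time $s_0$. The orbit from $p$ passes through $y^*$.

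*Step 3: the vector field.* Choose a smooth $\chi:\mathbb S\to[0,1]$ with compact support in $O$ and $\chi=1$ near $K$. Choose a cap $C_0\subset\operatorname{int}C$ about $e$ which is disjoint from $\operatorname{supp}\chi$ and satisfies $P(C_0)\subset D$. This cap is forward invariant too.

Let $a:\mathbb S\to\mathbb R$ be smooth, equal to $-1$ near $\pm e$, and nonnegative on the upper hemisphere outside $C_0$. Take it so large between $E$ and $C$ that its time integral along each orbit from $E$ to $C$ is at least $\ln(8/c)$.

Let $\Phi_s$ be the flow of $F(x)=|x|X(\hat x)+a(\hat x)x$. Orbits of $X$ spend a uniformly bounded time outside $\{a=-1\}$. Hence $|\Phi_sx|\le Le^{-s}|x|$ for some $L\geq 1$ and all $s\ge0$. Fix $\Lambda$ with $\Lambda\theta\ge s_0$ and $\|J\|Le^{-\Lambda\theta}\le1/2$, and define
$$f(x)=\Lambda\nu(x)F(x),\qquad \nu(x)=1-\chi(\hat x)\max\{1-|x|,0\},\qquad f(0)=0 .$$

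The field $F$ is homogeneous of degree one and $|\nabla\nu|=O(1/|x|)$, so $f$ is globally Lipschitz. Its flow $\phi_t$ is a time change of $\Phi_s$, so $|\phi_tx|\le L|x|$. We have $\nu\ge\min\{1,|x|\}$, with equality where $\chi=1$.

If $|\phi_tx|\ge\varepsilon$, then the norm was at least $\varepsilon/L$ on $[0,t]$. This gives $\varepsilon\le L|x|\exp(-\Lambda t\min\{1,\varepsilon/L\})$. By Lemma 1 the system is GAS for every finite $T$.

*Step 4: one gap.* Let $z\in M\setminus\{0\}$, $\tau\ge\theta$ and $z'=J\phi_\tau z$. Since $\nu=1$ outside $C$, the direction of $\phi_\tau z$ lies in $C$. So $z'\ne0$ and $\hat z'\in N$. We record three facts.

(i) *If $\hat z\in D$, then $\hat z'\in D$ and $|z'|\le|z|/2$.*

Indeed, the meridian from $\hat z$ avoids $O$. So the direction follows it with $\nu=1$, and (3.3) applies.

(ii) *If $\hat z'\notin D$, then $|z'|\ge2|z|$ and $|z|<1$.*

Here the direction has not entered $C_0$. So the norm has been nondecreasing along the flow and has gained a factor of at least $8/c$. As $|J\xi|\ge c/4$ for unit vectors $\xi$ in $C$, we get $|z'|\ge2|z|$. If $|z|\ge1$, then $\nu=1$ throughout, which would give $|z'|\le|z|/2$.

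(iii) *There is a constant $\eta>0$ such that, if $|z|\le\eta/\tau$, the direction does not meet $K$ during $[0,\tau]$. If also $\hat z\in N$, then $\hat z'\in D$.*

To reach $K$, the direction must cover a fixed positive distance inside $\{\chi=1\}$. There its speed is at most $\Lambda L|z|\max|X|$. This proves the first statement, and the second follows from (3.3).

*Step 5: stability for each sequence.* Let $T\in S_\theta$ and $z_i=x(t_i)$, where we may assume $z_1\ne0$. Suppose that $\hat z_k\notin D$ for some $k\ge3$. By (i), no earlier $\hat z_i$ lies in $D$. Since $\hat z_2\in N$, facts (ii) and (iii) give
$$1>|z_{k-1}|\ge2^{k-3}|z_2|>\frac{2^{k-3}\eta}{t_3-t_2}.$$
So $\hat z_i\in D$ from an index which depends only on $T$. By (i), $|x(t)|\le c_T2^{-i}|x_0|$ on $[t_i,t_{i+1})$ for a constant $c_T$. Hence the system is GAS for $T$.

*Step 6: lack of uniformity.* Let $\theta'\ge\theta$ and start at $\varrho p$, where $0<\varrho\le\eta/\theta'$. The direction reaches $y^*\in K$ at a finite time, which exceeds $\theta'$ by (iii). An impulse at that time produces $\varrho'p$, with $\varrho'\ge2\varrho$ by (ii). Repeating this, we leave the ball of radius $\eta/\theta'$ from arbitrarily small initial states, using only gaps longer than $\theta'$. The impulse sequence can then be continued within $S_{\theta'}$. For $\theta'<\theta$ use $S_\theta\subset S_{\theta'}$. ∎

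**Remark 1.** By Lemmas 2–4, (P2) implies (P3) under each of the conditions (a)–(c), also for nonlinear $g$. In particular, a counterexample cannot be $C^1$ if $J$ is a projection, as it is for a linear sample-and-hold update. The example below shows that for other $J$ even polynomial vector fields do not help.

### 3.1. Example

Write $\rho=(x_1^2+x_2^2)^{1/2}$ and consider in $\mathbb R^3$ the system
$$
\begin{cases}
\dot x_1=-\rho^2x_3^2\,x_2-2|x|^6x_1,\\
\dot x_2=4\rho^2x_3^2\,x_1-2|x|^6x_2,\\
\dot x_3=3x_1x_2x_3^3-|x|^6x_3,
\end{cases}
\qquad J(x_1,x_2,x_3)=(x_2,0,x_3).\tag{3.4}
$$

**Theorem 2.** *System (3.4) is GAS for every impulse time sequence. It is not uniformly stable over $S_\theta$ for any $\theta>0$.*

*Proof.* Put $\kappa(s,t)=\int_s^t|x|^6$ and write $(2x_1,x_2)=W(\cos\psi,\sin\psi)$ with $W\ge0$. Between impulses, direct differentiation gives
$$\dot W=-2|x|^6W,\qquad\dot\psi=2\rho^2x_3^2,\qquad\dot\rho=(3x_1x_2x_3^2-2|x|^6)\rho.$$
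So on an impulse-free interval, with $d=\exp\int_s^t3x_1x_2x_3^2$,
$$\rho(t)=d\,e^{-2\kappa(s,t)}\rho(s),\qquad x_3(t)=d\,e^{-\kappa(s,t)}x_3(s).\tag{3.5}$$

If $\rho=0$, then $d=1$. Otherwise $d$ is the ratio of the values of $\rho/W$ at $t$ and at $s$. The quotient $\rho/W$ lies in $[1/2,1]$, equals $1/2$ when $x_2=0$, and equals $1$ when $x_1=0$. Hence $1/2\le d\le2$, and $d\ge1$ if $x_2(s)=0$.

In particular $|x(t)|\le2e^{-\kappa(s,t)}|x(s)|$. Without impulses this yields $\kappa(0,t)\ge t|x(t)|^6/64$, and so $|x(t)|\exp(t|x(t)|^6/64)\le2|x_0|$. By Lemma 1 the system is GAS for finite $T$.

*Infinite sequences.* Let $|x_0|\le R$ and put $\zeta=|x_3(t_2)|$. Jumps do not increase the norm, so $|x|\le4R$ on $[0,t_2]$. Since $x_2(t_1)=0$, variation of constants and (3.5) give
$$\rho(t_2)=|x_2^-(t_2)|\le\int_{t_1}^{t_2}4\rho(s)^3x_3(s)^2e^{-2\kappa(s,t_2)}\,ds\le c\,\zeta^2,\qquad c=16(4R)^3(t_2-t_1).$$
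If $\zeta=0$, the solution vanishes from $t_2$ on. Otherwise put $Q=\rho/|x_3|$ and $y(t)=\zeta e^{-\kappa(t_2,t)}$ for $t\ge t_2$. Jumps preserve $x_3$, do not increase $\rho$, and set $x_2$ to zero. By (3.5),
$$|x_3|\ge y,\qquad Q\le cy .$$

Thus $\dot y=-|x|^6y\le-y^7$, and $y\le Y:=\big((4R)^{-6}+6(t-t_2)\big)^{-1/6}$. It follows that
$$\frac{d}{dt}\ln\frac{|x_3|}{Y}\le x_3^4\Big(\frac32c^2Y^2-x_3^2\Big)+Y^6 .$$
The right side is nonpositive whenever $|x_3|\ge(1+2c)Y$. Since $\zeta\le Y(t_2)$, we have $|x_3|\le(1+2c)Y$ for all $t\ge t_2$. Therefore
$$|x(t)|\le(1+cY(t))(1+2c)Y(t),\qquad t\ge t_2 ,$$
and Lemma 1 gives GAS for $T$.

*Lack of uniformity.* Put $\varepsilon=\min\{1/20,(\pi/(64\theta))^{1/4}\}$. Start at $(\zeta_0,0,\zeta_0)$ with $0<\zeta_0\le\varepsilon$, and apply an impulse whenever $\psi$ reaches $\pi/2$. Such an impulse resets $\psi$ to $0$ and preserves $\rho$ and $x_3$. Hence $Q(t)=e^{-\kappa(0,t)}$. Let $\zeta_j$ be the value of $x_3$ at the start of the $j$-th arc of flow.

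We show by induction that, as long as $\zeta_j\le\varepsilon$, the $j$-th arc has finite duration, $\kappa(0,t)<1/4$ on it, and $\zeta_{j+1}\ge\frac32\zeta_j$.

While $\kappa(0,t)\le1/4$ we have $3/4\le Q\le1$. On the $i$-th arc we then have $\frac34\zeta_i\le x_3\le2\zeta_i$ and
$$\frac{d\kappa}{d\psi}=\frac{(1+Q^2)^3}{2Q^2}\,x_3^2\le16\zeta_i^2 .$$
By the induction hypothesis, the arcs $0,\dots,j$ contribute to $\kappa$ at most
$$8\pi\sum_{i\le j}\zeta_i^2\le8\pi\cdot\tfrac95\,\varepsilon^2<\tfrac18 .$$
So $\kappa$ does not reach $1/4$. Consequently $\dot\psi$ is bounded away from zero on the $j$-th arc, and the arc ends. At its end $d=2$, which gives $\zeta_{j+1}\ge2e^{-1/4}\zeta_j\ge\frac32\zeta_j$.

On all these arcs $\dot\psi\le32\varepsilon^4$, so each lasts at least $\pi/(64\varepsilon^4)\ge\theta$. Thus $x_3$ eventually exceeds $\varepsilon$, however small $\zeta_0$ is. ∎

**Remark 2.** The hypotheses of [1, Theorem 1] imply uniform stability over $S_\theta$ [2, Theorem 2]. So (3.4) satisfies the conclusion of that theorem for every $\theta$ and its hypotheses for none.

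More generally, (3.4) admits no family of functions $V_T(t,x)$, $T\in S_\theta$, which are nonincreasing along solutions and satisfy $\psi_1(|x|)\le V_T(t,x)\le\psi_2(|x|)$ with $\psi_1,\psi_2\in\mathcal K_\infty$ independent of $T$. Such a family would give $|x(t)|\le\psi_1^{-1}(\psi_2(|x_0|))$.

By Lemma 4, no example like (3.4) with a linear jump exists in dimension less than three.

### 3.2. Criterion without a common gain

If the gain may depend on the sequence, even invertible jumps allow counterexamples.

**Theorem 3.** *Let $J\in\mathbb R^{n\times n}$, $\theta>0$ and $g(x,u)=Jx$. Then (P1) implies (P3) for all $f$ if and only if $n=1$ or $J\in\{0,I\}$.*

*In every other case there is a $C^\infty$ map $f$ with scalar input for which (P1) holds, but the periodic sequences in $S_{\theta'}$ have no common gain for any $\theta'>0$.*

*Proof.* For $n=1$ apply Lemmas 2, 3 and 4(b). For $J=I$ the impulses have no effect. For $J=0$ every impulse restarts the flow at the origin, so the estimate for $T=\emptyset$ holds for all $T$.

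Let $n\ge2$ and $J\notin\{0,I\}$. We build a sequence of ever larger cycles. The input will be able to sustain the $k$-th cycle only if the gaps are of order $k$.

*Step 1: coordinates.* If $J$ is not a multiple of $I$, let $A=I$ and let $q\neq0$ be a vector which is not an eigenvector of $J$. Otherwise let $A=\operatorname{diag}(1,2,\dots,2)$ and $q=(1,1,0,\dots,0)$.

In both cases the dilations $\Delta_\sigma=e^{\sigma A}$ commute with $J$, and $Jq$ is nonzero and does not lie on the orbit $\{\Delta_\sigma q\}$. Each nonzero orbit crosses each sphere about $0$ exactly once. The function $[x]=\max_i|x_i|^{1/A_{ii}}$ satisfies $[\Delta_\sigma x]=e^\sigma[x]$.

Choose $w$ not parallel to $Aq$ with $\langle Jq,Jw\rangle>0$. Let $H$ be a complement of $\operatorname{span}\{Aq,w\}$, and put $q_s=q+sw$. If $w$ and $\varepsilon_0$ are small enough, then
$$(s,y,\sigma)\mapsto\Delta_\sigma(q_s+y),\qquad -1<s<6,\quad y\in H,\ |y|<\varepsilon_0,\quad\sigma\in\mathbb R,$$
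defines coordinates on an open set $U$, the set $JU$ is disjoint from $U\cup\{0\}$, and $|Jq_s|$ is strictly increasing in $s$.

Let $Z$ be the box $\{0\le s\le5,\ |y|\le\varepsilon,\ |\sigma|\le\varepsilon\}$. We take $0<\varepsilon<\min\{1,\varepsilon_0\}$ so small that $|Jx|<|Jq_4|$ on $Z\cap\{s\le3\}$.

*Step 2: one cycle.* For $Y\subset Z$ let $Y^+=\bigcup_{\sigma\ge0}\Delta_\sigma Y$ and $Y^-=\{0\}\cup\bigcup_{\sigma\le0}\Delta_\sigma Y$. Consider the closed set
$$K=Z^-\ \cup\ (Z\cap\{s\ge2\})^+\ \cup\ J\big((Z\cap\{s\le3\})^-\big).$$
By Step 1 it contains neither $\Delta_1q_1$ nor $Jq_4$.

The complement of $K$ is connected. Indeed, it is mapped into itself by $\Delta_\sigma$ for $\sigma\ge0$. Every large sphere meets $K$ in an embedded closed cell, and such a cell does not separate the sphere [12, Proposition 2B.1].

By the homogeneity lemma there is a diffeomorphism $h_0$ of $\mathbb R^n$, with compact support disjoint from $K$, such that $h_0(\Delta_1q_1)=Jq_4$. The flow $\Psi_t=h_0\Delta_{-t}h_0^{-1}$ satisfies $\Psi_1(Jq_4)=q_1$. We claim that
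$$x,x'\in Z,\quad t,t'\ge0,\quad\Psi_{t'}J\Psi_tx=x'\quad\Longrightarrow\quad s(x)>3\ \text{ and }\ s(x')<2.\tag{3.6}$$
To see this, put $z=J\Delta_{-t}x=h_0(\Delta_{t'}x')$. If $s(x)\le3$, then $z\in K$. If $s(x')\ge2$, then $h_0^{-1}(z)\in K$. In either case $z=h_0^{-1}(z)\in JU\cap U$, which is impossible.

*Step 3: the vector field.* Fix $C>1$ such that $[Jx]\le C[x]$ and the shell $\Sigma=\{C^{-1}<[x]<C\}$ contains $Z$ and the support of $h_0$. Fix $\ell$ with $e^\ell>C^{11}$, and then $\Lambda\ge1$ with $C^5e^{-\Lambda\theta}\le e^{-\ell}$.

Let $h$ equal $\Delta_{k\ell}h_0\Delta_{-k\ell}$ on $\Delta_{k\ell}\Sigma$ for $k=1,2,\dots$, and the identity elsewhere. The flow $\Phi_t=h\Delta_{-t}h^{-1}$ has a smooth generator $F$ and satisfies
$$[\Phi_tx]\le C^4e^{-t}[x],\qquad t\ge 0.\tag{3.7}$$

Put $Z_k=\Delta_{k\ell}Z$, with the coordinates $(s,y,\sigma)$ carried over from $Z$. By (3.7), a path of the form $\Phi_{t'}J\Phi_t$ from $Z_k$ to $Z_k$ has $t+t'\le\ell$ and stays in the set $\{C^{-10}\le e^{-k\ell}[x]\le C^{10}\}$. So it misses the other shells, and (3.6) holds for $\Phi$ and $Z_k$.

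Take a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Z$ and equal to $1$ on the segment $[q_1,q_4]$. Take a smooth $v:\mathbb R\to[0,1]$ with $v=0$ on $[-\frac12,\frac12]$ and $v(1)=1$. Let $f=\Lambda F$ outside the boxes, and define $f$ in $Z_k$ by
$$\dot s=\frac{\chi\,v(u)}{k},\qquad\dot y=0,\qquad\dot\sigma=-\Lambda\big(1-\chi\,v(u)\big).$$
Since $F=-\partial_\sigma$ near $Z_k$, the map $f$ is smooth. In $Z_k$ we have $k\dot s-\dot\sigma/\Lambda=1$. So an impulse-free stay in $Z_k$ lasts at most $5k+2$.

*Step 4: levels.* Define the *level* of $x\ne0$ as the least integer $k$ with $[x]\le C^6e^{k\ell}$, and give $0$ the level $-\infty$. Consider an impulse-free arc which starts at level $k$. By (3.7) it stays in $\{[x]\le C^{10}e^{k\ell}\}$ and meets only boxes $Z_j$ with $j\le k$. It meets them in strictly decreasing order, by (3.7) and because an orbit of $\Phi$ meets a box in at most one segment.

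Let the arc last at least $\theta$ and end with a jump. If it meets no box, the level drops, by the choice of $\Lambda$. If the last box it meets is $Z_j$, the new level is at most $j$. So the levels of $x(t_1),x(t_2),\dots$ are nonincreasing. The level $k$ survives a gap only if the arc meets $Z_k$ and no other box.

The initial arc and the first jump raise the level by at most one. Hence $[x(t)]\le\text{const}\cdot[x_0]$ for all $T\in\bar S_\theta$ and all inputs.

Suppose that $x(t_{i-1}),\dots,x(t_{i+2})$ all have the same finite level $k$. Apply (3.6) across the impulses $t_i$ and $t_{i+1}$. The first point of the middle arc in $Z_k$ then has $s<2$, and its last point in $Z_k$ has $s>3$. Since $\dot s\le1/k$, this and the time bounds of Step 3 give
$$k\le t_{i+1}-t_i\le5k+2+2\ell.\tag{3.8}$$

*Step 5: ISS for each sequence.* Fix $T\in\bar S_\theta$ and $R>0$, and let $|x_0|\le R$. All post-jump levels are at most some $k_R\geq 1$.

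If $T$ is finite, the final arc meets boundedly many boxes and spends a bounded time in them. By (3.7), $x(t)\to0$ uniformly in $x_0$ and $u$. The same holds if $T$ has unbounded gaps, because each gap longer than $5k_R+2+2\ell$ forces a drop of the level in that gap or an adjacent one. In both cases Lemma 1 gives ISS with any gain.

Now let $T$ be infinite with gaps at most $\bar\tau$. By (3.8), a level above $\bar\tau$ drops within three gaps. Hence there is $c_T>0$ such that $|x(t)|\le c_T$ after a time which depends only on $R$ and $T$. If $\|u\|\le1/2$, then $f=\Lambda F$ along the solution, and $[x(t_{i+1})]\le e^{-\ell}[x(t_i)]$. So Lemma 1 gives ISS with the gain $\gamma_T(r)=2c_Tr$.

*Step 6: no common gain.* Start at $\Delta_{k\ell}Jq_4$. The input $u=0$ leads to $\Delta_{k\ell}q_1$ in time $1/\Lambda$. The input $u=1$ then leads to $\Delta_{k\ell}q_4$ in time $3k$, and an impulse closes the cycle.

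This gives a periodic solution with $\|u\|=1$ for $T=(3k+1/\Lambda)\mathbb N$. Every gain for this sequence satisfies $\gamma(1)\ge|\Delta_{k\ell}q_1|$. Both the period and this bound tend to infinity with $k$. ∎

**Remark 3.** In the example of [1], allowing denser impulses is paid for by a larger gain. For the systems just constructed, the gain needed for periodic impulses is unbounded as the impulses become rarer, although the system without impulses is ISS with any gain.

## 4. Conclusion

For locally Lipschitz vector fields and linear jumps, we have determined when ISS for each finite or infinite sequence with a fixed dwell time implies uniform ISS. With a common gain the condition is $\operatorname{rank}J\in\{0,1,n\}$. Without one it is $n=1$ or $J\in\{0,I\}$. The polynomial system (3.4) shows that stability for all impulse sequences need not be provable by any criterion that yields uniform stability over some $S_\theta$.

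All our counterexamples use arbitrarily long gaps. We have not treated classes in which the gaps are also bounded above. For $C^1$ vector fields, Lemma 4 and Theorem 2 give only part of the classification with a common gain, and completing it is a natural next step.
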